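\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\alph*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\UU}{\mathbb{U}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\polytree}{\mathbf{PolyTr}_\UU}
\newcommand{\poly}{\mathbf{Poly}}
\newcommand{\smset}{\mathbf{Set}}
\newcommand{\tri}{\mathbin{\triangleleft}}
\newcommand{\irt}{\mathbin{\triangleright}}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\ybar}{\overline{y}}
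\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bl}{{-}}
\allowdisplaybreaks

\begin{document}

\title{The closed monoidal structures on polynomial trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial trees describe interfaces that change as they are used. They form a category $\polytree$, where the universe $\UU$ bounds the branching. Spivak introduced this category and proved that it is monoidal closed for the Dirichlet product, which runs two interfaces in lockstep.

We show that this closed structure is one of continuum many, and we classify them. Every infinite word in three letters $\otimes,\tri,\irt$ determines a biclosed monoidal structure on $\polytree$, and distinct words give inequivalent monoidal categories. The word $\otimes\otimes\otimes\cdots$ gives the Dirichlet product, and no other word gives a structure admitting a braiding. For finitely branching trees, every biclosed monoidal structure arises from a word. For larger universes this holds for every biclosed structure whose unit is not a finite chain. The exception is sharp: each nonzero finite chain is then the unit of a symmetric closed structure.
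\end{abstract}

\section{Introduction}

To treat two interacting systems as one, we need a way to combine their interfaces. If an interface is a polynomial functor, with positions as outputs and directions as inputs, the usual choice is the Dirichlet product: both systems produce an output, and then both receive an input. This product is \emph{closed}, so the ways of wiring one interface to another again form an interface.

In \cite{spivak2026}, Spivak extends this picture to \emph{polynomial trees}, in which each exchange of an output and an input selects the interface for the next round. His main theorem \cite[Theorem 3.16]{spivak2026} says that the category $\polytree$ of such trees is monoidal closed for the product $\otimes$ that applies the Dirichlet product in every round. A similar synchronous tensor, on interaction systems and simulations, was studied earlier by Hyvernat \cite{hyvernat}.

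But once interfaces extend through time, lockstep is only one possible schedule. In a given round we could deliver an input to the first system, wait for its next output, and only then decide on the input to the second. We could also let the second system go ahead of the first. Denote these three options by $\otimes$, $\tri$, and $\irt$. A schedule for the whole interaction is then an infinite word $w\in\{\otimes,\tri,\irt\}^\nn$.

We prove that every schedule gives a \emph{biclosed} monoidal structure, meaning that tensoring on either side has a right adjoint, and we prove a converse. Call a tree a \emph{chain} if it never branches. There is one finite chain $c_n$ of each length $n$, and one infinite chain $\ybar$, the Dirichlet unit. Our results, collected in Theorem~\ref{thm.main}, are as follows.
\begin{itemize}
\item Each word $w$ gives a biclosed structure $\otimes_w$ with unit $\ybar$. These are pairwise inequivalent, and Spivak's theorem is the case $w=\otimes\otimes\otimes\cdots$.
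\item Every biclosed monoidal structure on $\polytree$ either is isomorphic to exactly one $\otimes_w$ or has a finite chain $c_n$, $n\geq1$, as its unit.
\item If $\UU$ is the universe of finite cardinalities, the second alternative never occurs. For every larger $\UU$ it occurs for every $n\geq 1$.
\end{itemize}
In particular, the Dirichlet product is the \emph{only} symmetric monoidal closed structure on finitely branching trees. We assume no compatibility between a monoidal structure and the rounds of interaction: a priori, the root of a tensor product could depend on the entire infinite future of both factors.

The closest earlier work concerns the category $\Sigma\Pi\mathcal C$ obtained by freely adding products and then sums to a category $\mathcal C$. Dorta, Jarvis, and Niu \cite{djn} lift a monoidal structure on $\mathcal C$ to a parallel product and a composition product on $\Sigma\Pi\mathcal C$; our three letters are these two lifts and the reverse of the second. The link between closedness of a free sum completion and sums of representables is due, in the cartesian case, to Ad\'amek and Rosick\'y \cite{ar}. Lucatelli Nunes and V\'ak\'ar use it to show that $\Sigma\Pi\mathcal C$ is cartesian closed \cite{nv1}, and related monoidal closure theorems appear in \cite{nnp,nv2}. Our Proposition~\ref{prop.familial} is a coinductive version of the coclosures on $\poly$ listed in \cite[Section 5]{spivak2022}, where two of them are credited to Meyers and to Niu. The question of finding all biclosed structures on a given category goes back at least to Foltz, Lair, and Kelly \cite{flk}. To our knowledge, neither the structures $\otimes_w$ other than the Dirichlet product nor any classification for polynomial trees has appeared before.

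\paragraph{Plan of the paper.} Section~\ref{sec.prelim} describes $\polytree$ half a round at a time and recalls the constructions of \cite{djn}. Section~\ref{sec.words} builds the structures $\otimes_w$ and proves that they are biclosed and distinct. Section~\ref{sec.classify} proves the classification.

\section{Preliminaries}\label{sec.prelim}

Throughout, $\UU$ is a set of cardinalities that contains $0,1,2$ and is closed under dependent sums and products. A set is \emph{small} if its cardinality is in $\UU$. Subsets of small sets are small, so either $\UU$ consists of the finite cardinalities or $\nn$ is small. Sums (coproducts) and products are always indexed by small sets. Families are officially indexed by one canonical set of each cardinality; we reindex along fixed bijections without comment. We use the axiom of choice.

\subsection{Polynomial trees, half a round at a time}

For a category $\mathcal C$, let $\Phi\mathcal C$ be the free completion of $\mathcal C^{\mathrm{op}}$ under sums. Its objects are small families of objects of $\mathcal C$, and
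\[
\Phi\mathcal C\big((a_i)_{i\in I},(b_j)_{j\in J}\big)=\prod_{i\in I}\sum_{j\in J}\mathcal C(b_j,a_i).
\]
Thus $\Phi^2\mathcal C=\Sigma\Pi\mathcal C$. Let $\T_0$ be the terminal category $\mathbf 1$ and let $\T_{n+1}\coloneqq\Phi^2\T_n$. Applying $\Phi^{2n}$ to $\T_1\to\mathbf 1$ gives projections $\T_{n+1}\to\T_n$. The category of \emph{polynomial trees} is the limit
\[
\T=\polytree\coloneqq\lim_n\T_n,\qquad\text{with projections }\tau_n\colon\T\to\T_n.
\]
This restates \cite[Definitions 3.1 and 3.5]{spivak2026}. In particular, the objects form the terminal coalgebra of the functor sending a set $X$ to the set of small families of small families in $X$, so trees may be defined by corecursion.

The objects and hom-sets of $\Phi\mathcal C$ are built from those of $\mathcal C$ by sums and products, so $\Phi$ preserves limits of towers. Since $\T$ is also the limit of the finer tower $(\Phi^n\mathbf 1)_n$, we get an isomorphism $\T\cong\Phi\T$, which we treat as an equality.

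A tree $p$ is therefore a family $(p_i)_{i\in|p|}$ of trees. We call $|p|$ its set of \emph{positions} and $|p_i|$ its set of \emph{directions} at $i$. The tree $p_{id}\coloneqq(p_i)_d$ is the \emph{child} at $(i,d)$, written $\mathtt{p.rest}_{i,d}$ in \cite{spivak2026}. Morphisms satisfy
\begin{equation}\label{eqn.hom}
\T(p,q)=\prod_{i\in|p|}\sum_{j\in|q|}\T(q_j,p_i)=\prod_{i\in|p|}\sum_{j\in|q|}\prod_{e\in|q_j|}\sum_{d\in|p_i|}\T(p_{id},q_{je}).
\end{equation}

Write $\neg a$ for the singleton family on $a$, and $\nx a\coloneqq\neg\neg a$. The functors $\neg\colon\T^{\mathrm{op}}\to\T$ and $\nx\colon\T\to\T$ are fully faithful. Trees of the form $\neg a$ are called \emph{connected}; they are those with one position. Trees of the form $\nx a$ are called \emph{unary}; they are those with one position and one direction.

Sums in $\T$ are disjoint unions of families, and each $\T(\neg a,\bl)$ preserves them. By \eqref{eqn.hom}, $\T$ also has products, which distribute over sums:
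\begin{equation}\label{eqn.product}
\prod_\alpha p^\alpha\cong\sum_{(i_\alpha)\in\prod_\alpha|p^\alpha|}\neg\Big(\sum_\alpha p^\alpha_{i_\alpha}\Big).
\end{equation}
Every tree decomposes as $p\cong\sum_i\neg p_i\cong\sum_i\prod_d\nx p_{id}$.

\begin{remark}
It is stated in \cite[Remark 3.15]{spivak2026} that $\T$ lacks finite products. The obstruction given there applies to a candidate that retains both factors after an input is received. The product \eqref{eqn.product} discards the factor that was not addressed.
\end{remark}

The empty family $0$ is initial and $1\coloneqq\neg0$ is terminal. The \emph{finite chains} are the trees
\[
c_n\coloneqq\neg^n0,\qquad\text{so that}\quad c_0=0,\quad c_1=1,\quad c_2=\neg1,\quad c_{n+2}=\nx c_n.
\]
They are pairwise nonisomorphic. The \emph{infinite chain} $\ybar$ is defined by $\ybar=\neg\ybar$. For a small set $A$, the \emph{discrete} tree $\ul A\coloneqq\sum_{a\in A}1$ has position set $A$ and no directions.

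\begin{lemma}\label{lem.basic}
The following hold in $\T$.
\begin{enumerate}
\item $\T(c_2,p)\cong|p|$ and $\T(p,\ul A)\cong\smset(|p|,A)$. In particular, the only endomorphism of $c_2$ is the identity. A position $i\colon c_2\to p$ factors through $1$ iff $p_i=0$.
\item For $B\subseteq A$, the pullback of $\ul B\to\ul A$ along a map $p\to\ul A$ is the sum of those $\neg p_i$ for which $i$ lies over $B$.
\item The map $\neg f$ is epic iff $f$ is monic, and it is monic iff $f$ is epic. If $p\neq0$ then $p\to1$ is epic. If $p$ is not discrete then there is a monomorphism $c_2\to p$.
\item The only subterminal objects are $0$ and $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are read off from \eqref{eqn.hom}. The first sentence of (c) follows from $\T(\neg a,r)=\sum_k\T(r_k,a)$ and $\T(r,\neg a)=\prod_k\T(a,r_k)$. Only $0$ maps to $0$, so $0\to a$ is monic and $\neg a\to1$ is epic. Hence $p\to1$ is epic whenever $p$ has a position. If $p_i\neq0$, it follows that $c_2=\neg1\to\neg p_i$ is monic, and the inclusion $\neg p_i\to p$ is monic too.

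For (d), a subterminal object has at most one position by (a). If $\neg a$ is subterminal, then $0\to a$ is epic, so the two inclusions $a\to a+a$ agree and $a=0$.
\end{proof}

\subsection{Familial functors}

We use a small version of familial representability \cite{cj}. A functor $F\colon\T\to\smset$ is \emph{familial} if $F\cong\sum_{x\in X}\T(m_x,\bl)$ for a small set $X$. In that case $X\cong F1$, and $\T(m_x,p)$ is the fiber of $Fp\to F1$ over $x$. Familial functors are closed under sums. They are also closed under products, by distributivity in $\smset$ and the existence of sums in $\T$.

A functor $G\colon\T\to\T$ is \emph{familial} if every $\T(r,G\bl)$ is. Such a functor preserves pullbacks and monomorphisms, because sums of representables do. If moreover $G1\cong1$, then each $\T(r,G\bl)$ is representable, so $G$ is a right adjoint. A monoidal structure on $\T$ is \emph{familial} if its tensor product is familial in each variable separately.

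\subsection{Monoidal structures on families}\label{subsec.lifts}

Let $(\mathcal C,\cdot,u)$ be a monoidal category. Day convolution makes $\Phi\mathcal C$ monoidal, with tensor product $\big((a_i),(b_j)\big)\mapsto(a_i\cdot b_j)_{(i,j)}$; see \cite[Proposition 3.1]{djn}. Taking $\mathcal C=\T$, each monoidal structure $\cdot$ on $\T$ has a \emph{shift} $\odot=\Sh(\cdot)$, again on $\T$, with unit $\neg u$ and
\begin{equation}\label{eqn.shift}
p\odot q=\sum_{i\in|p|}\sum_{j\in|q|}\neg(p_i\cdot q_j).
\end{equation}
The shift of a symmetric structure is symmetric.

The category $\Phi^2\mathcal C$ carries three monoidal structures with unit $\nx u$, where $\nx\colon\mathcal C\to\Phi^2\mathcal C$ is the inclusion:
\begin{equation}\label{eqn.letters}
\begin{aligned}
P_\otimes:&\quad(p,q)\mapsto\textstyle\sum_i\sum_j\prod_d\prod_e\nx(p_{id}\cdot q_{je}),\\
P_{\tri}:&\quad(p,q)\mapsto\textstyle\sum_i\prod_d\sum_j\prod_e\nx(p_{id}\cdot q_{je}),\\
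P_{\irt}:&\quad(p,q)\mapsto\textstyle\sum_j\prod_e\sum_i\prod_d\nx(p_{id}\cdot q_{je}).
\end{aligned}
\end{equation}
Here $i\in|p|$, $d\in|p_i|$, $j\in|q|$, and $e\in|q_j|$. The first is \cite[Proposition 3.3]{djn}. It is Day convolution applied twice, so $P_\otimes(\cdot)\cong\Sh(\Sh(\cdot))$ on $\T$. The second is \cite[Proposition 3.7]{djn}. The third is obtained by reversing $\cdot$, applying $P_{\tri}$, and reversing the result.

In each case the associator and unitors act on positions and directions as in $\poly$, and on children as in $\mathcal C$. Hence each $P_\lambda$ is a functor on monoidal categories and strong monoidal functors: it applies $\Phi^2$ to the underlying functor, and the new constraints are the identity on positions and directions and the old constraints on children. It preserves strict monoidal functors.

Two monoidal structures on $\T$ are \emph{isomorphic} if the identity functor can be made strong monoidal between them. We will need to recognize two of the above constructions up to isomorphism.

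\begin{lemma}\label{lem.recognize}
Let $\odot$ be a monoidal structure on $\T$.
\begin{enumerate}
\item Suppose that the connected trees include the unit and are closed under $\odot$, and that $\odot$ preserves sums in each variable. Then $\odot\cong\Sh(\cdot)$, where $\neg(a\cdot b)\cong\neg a\odot\neg b$.
\item Suppose that the unary trees include the unit and are closed under $\odot$, and that all the functors $\bl\odot q$ and $\nx a\odot\bl$ preserve sums and products. Then $\odot\cong P_{\tri}(\cdot)$, where $\nx(a\cdot b)\cong\nx a\odot\nx b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The structure $\cdot$ is obtained by transport along $\neg$ or $\nx$. By the universal property of $\T=\Phi\T$, natural transformations between sum-preserving functors out of $\T$ correspond bijectively to their restrictions to connected trees. By that of $\T=\Sigma\Pi\T$, natural transformations between functors preserving sums and products correspond bijectively to their restrictions to unary trees.

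In (a), the two structures are isomorphic on connected trees by construction. Extend the isomorphism one variable at a time; it remains natural in the other variable by uniqueness of extensions. The coherence equations relate functors that preserve sums in each variable, and they hold on connected trees, so they hold everywhere.

In (b), note that $P_{\tri}(\cdot)$ satisfies the same hypotheses as $\odot$, by \eqref{eqn.letters} and distributivity. Extend the isomorphism from pairs $(\nx a,\nx b)$ to pairs $(\nx a,q)$, and then to pairs $(p,q)$. For either structure and either bracketing, the product of $p,q,r$ preserves sums and products in $p$. It does so in $q$ when $p$ is unary, and in $r$ when $p$ and $q$ are unary. So compatibility with the associators reduces to the case of three unary trees, where it holds by construction. Since the unit is unary, the same reduction applies to the unitors.
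\end{proof}

\section{A closed structure for every word}\label{sec.words}

A \emph{word} is a sequence $w=w_0w_1w_2\cdots$ in $\{\otimes,\tri,\irt\}$. We write $w_{\geq k}$ for the word $w_kw_{k+1}\cdots$.

\subsection{The monoidal structures}

This section attaches to each word an auxiliary structure $*_w$, whose shift will be the closed structure we want.

Equip $\T_n$ with the monoidal structure $P_{w_0}\cdots P_{w_{n-1}}(\mathbf 1)$. The projection $\T_{n+1}\to\T_n$ is $P_{w_0}\cdots P_{w_{n-1}}$ applied to $P_{w_n}(\mathbf 1)\to\mathbf 1$, so it is strict monoidal. The limit $\T$ therefore inherits a monoidal structure for which every $\tau_n$ is strict.

\begin{definition}
Let $*_w$ denote this monoidal structure on $\T$, and let $\otimes_w\coloneqq\Sh(*_w)$.
\end{definition}

By construction $*_w=P_{w_0}(*_{w_{\geq1}})$, and both $*_w$ and $\otimes_w$ have unit $\ybar$.

\begin{example}[Running one step ahead]
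The positions of $p\otimes_wq$ are always pairs $(i,j)$. If $w_0=\otimes$, a direction at $(i,j)$ is a pair $(d,e)$ of inputs, and the child is $p_{id}\otimes_{w_{\geq1}}q_{je}$. If $w_0=\tri$, a direction is an input $d$ for $p$ together with a function $g\colon|p_{id}|\to|q_j|$, which chooses the input for $q$ from the \emph{next} output of $p$. The child is then
\[
\sum_{i'\in|p_{id}|}\big(\neg (p_{id})_{i'}\big)\otimes_{w_{\geq1}}q_{j,g(i')}.
\]
For the constant trees on $Ay^B$ and $Cy^D$, the root polynomial is $ACy^{BD}$ in the first case and $ACy^{BD^A}$ in the second.
\end{example}

The recursion for $*_w$ determines it, even if the recursion is only assumed up to isomorphism.

\begin{proposition}\label{prop.solution}
Let $w$ be a word, and let $\cdot_0,\cdot_1,\ldots$ be monoidal structures on $\T$ with isomorphisms $\theta_k\colon(\T,\cdot_k)\to P_{w_k}(\T,\cdot_{k+1})$. Then $\cdot_0$ is isomorphic to $*_w$.
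\end{proposition}

\begin{proof}
Define strong monoidal functors
\[
F_{n,k}\colon(\T,\cdot_k)\to P_{w_k}\cdots P_{w_{k+n-1}}(\mathbf 1)
\]
by letting $F_{0,k}$ be the unique one and $F_{n+1,k}\coloneqq P_{w_k}(F_{n,k+1})\circ\theta_k$. The underlying functor of $F_{n,k}$ is $\tau_n$. The composite of $F_{n+1,k}$ with the projection equals $F_{n,k}$ as a strong monoidal functor: for $n=0$ this holds because $\mathbf 1$ is terminal, and the inductive step is functoriality of $P_{w_k}$.

The constraints of the functors $F_{n,0}$ thus form compatible families of morphisms in the categories $\T_n$. They define morphisms $p*_wq\to p\cdot_0q$ in $\T$, and a morphism between the units. These are invertible, natural, and coherent because their images under every $\tau_n$ are.
\end{proof}

\begin{corollary}\label{cor.dirichlet}
For $w=\otimes\otimes\otimes\cdots$, the structure $\otimes_w$ is isomorphic to the Dirichlet structure $\otimes$ of \cite[Section 3.3]{spivak2026}.
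\end{corollary}

\begin{proof}
The coinductive definition of the Dirichlet structure says that $\otimes\cong P_\otimes(\otimes)$. Also $P_\otimes(\otimes_w)\cong\Sh^3(*_w)\cong\Sh(P_\otimes(*_w))=\otimes_w$. By Proposition~\ref{prop.solution}, both structures are isomorphic to $*_w$.
\end{proof}

\subsection{Monoidal closure}

We now show that $*_w$ is familial and that shifts of familial structures are biclosed.

\begin{proposition}\label{prop.familial}
For every word $w$, the structure $*_w$ is familial.
\end{proposition}

\begin{proof}
We treat the first variable. The argument for the second is the same with $\tri$ and $\irt$ exchanged. Let $\mathcal F$ be the set of sums of products of functors of the form $\T(r,\bl*_wq)$, where $r$, $q$, and $w$ all vary. Up to isomorphism, $\mathcal F$ is closed under sums and products. We show that all its members are familial.

\emph{A recursion.} For $H\colon\T\to\smset$, put $\widehat H(p)\coloneqq\sum_{i\in|p|}\prod_{d\in|p_i|}H(p_{id})$. We claim that every $F\in\mathcal F$ admits a natural isomorphism
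\begin{equation}\label{eqn.recursion}
F\cong\sum_{x\in X_F}\ \prod_{k\in K_{F,x}}\widehat{H_{F,x,k}}
\end{equation}
with $X_F$ and $K_{F,x}$ small and $H_{F,x,k}\in\mathcal F$. Functors of this shape are closed under sums and products, so it suffices to treat $F=\T(r,\bl*_wq)$. Put $E_{kje}\coloneqq\sum_{f\in|r_k|}\T(r_{kf},\bl*_{w_{\geq1}}q_{je})\in\mathcal F$. By \eqref{eqn.hom} and \eqref{eqn.letters}, $F$ is isomorphic to
\[
\prod_k\sum_j\widehat{\textstyle\prod_eE_{kje}},\qquad
\prod_k\widehat{\textstyle\sum_j\prod_eE_{kje}},\qquad\text{or}\qquad
\prod_k\sum_j\prod_e\widehat{E_{kje}}
\]
according as $w_0$ is $\otimes$, $\tri$, or $\irt$. This proves the claim. Fix an isomorphism \eqref{eqn.recursion} for each $F$.

\emph{The representing trees.} For $F\in\mathcal F$ and $x\in X_F$, define trees by the corecursion
\[
m_{F,x}\coloneqq\sum_{k\in K_{F,x}}\ \prod_{x'\in X_{H}}\nx m_{H,x'},\qquad\text{where }H=H_{F,x,k}.
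\]
Let $F'\coloneqq\sum_{x\in X_F}\T(m_{F,x},\bl)$. By \eqref{eqn.hom}, these familial functors satisfy the same recursion:
\begin{equation}\label{eqn.recursion2}
F'\cong\sum_{x\in X_F}\ \prod_{k\in K_{F,x}}\widehat{(H_{F,x,k})'}.
\end{equation}
It remains to show that $F\cong F'$.

\emph{Approximation.} Define endofunctors of $\T$ by $p^{[0]}\coloneqq1$ and $p^{[n+1]}\coloneqq\sum_i\prod_d\nx(p_{id}^{[n]})$. There are evident natural maps $p\to p^{[n+1]}\to p^{[n]}$, which $\tau_l$ inverts when $l\leq n$. Call $F\colon\T\to\smset$ \emph{approximable} if $Fp\to\lim_nF(p^{[n]})$ is bijective for all $p$. Every functor that factors through some $\tau_l$ is approximable, and approximable functors are closed under limits and sums. Since
\[
\T(m,p)=\lim_l\T_l(\tau_lm,\tau_lp)\qquad\text{and}\qquad\T(r,p*_wq)=\lim_l\T_l(\tau_lr,\,\tau_lp*_w\tau_lq),
\]
both $F$ and $F'$ are approximable for every $F\in\mathcal F$.

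\emph{Comparison.} We define bijections $\alpha^n_F\colon F(p^{[n]})\to F'(p^{[n]})$, natural in $p$, by induction on $n$ for all $F$ at once. Since $\widehat H(1)=1$ for every $H$, formulas \eqref{eqn.recursion} and \eqref{eqn.recursion2} identify both $F(1)$ and $F'(1)$ with $X_F$. This gives $\alpha^0_F$. Using the same formulas, put
\[
\alpha_F^{n+1}\coloneqq\sum_x\prod_k\sum_i\prod_d\alpha^n_{H_{F,x,k}},
\]
where the last map is taken at $p_{id}$. The maps $\alpha^{n+1}$ and $\alpha^n$ commute with those induced by $p^{[n+1]}\to p^{[n]}$. For $n=0$ this holds because $\alpha^1_F$ preserves the index $x$, and it follows for all $n$ by induction. Taking limits gives $F\cong F'$.
\end{proof}

\begin{proposition}\label{prop.shift_closed}
The shift of a familial monoidal structure is biclosed.
\end{proposition}

\begin{proof}
Let $\odot=\Sh(\cdot)$ with $\cdot$ familial, and fix trees $q$ and $r$. The functor
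\[
a\mapsto\prod_{j\in|q|}\sum_{k\in|r|}\T(r_k,a\cdot q_j)
\]
is familial. Write it as $\sum_x\T(h_x,a)$, and let $h\coloneqq\sum_x\neg h_x$. By \eqref{eqn.hom} and \eqref{eqn.shift},
\[
\T(p\odot q,r)\cong\prod_i\prod_j\sum_k\T(r_k,p_i\cdot q_j)\cong\prod_i\sum_x\T(h_x,p_i)=\T(p,h),
\]
naturally in $p$. So $\bl\odot q$ has a right adjoint. The other variable is symmetric.
\end{proof}

\begin{theorem}\label{thm.existence}
For every word $w$, the monoidal category $(\T,\ybar,\otimes_w)$ is biclosed. If $(\T,\otimes_v)$ and $(\T,\otimes_w)$ are monoidally equivalent, then $v=w$. If $w\neq\otimes\otimes\otimes\cdots$, then there are trees $p,q$ with $p\otimes_wq\not\cong q\otimes_wp$.
\end{theorem}

\begin{proof}
The first claim follows from Propositions~\ref{prop.familial} and~\ref{prop.shift_closed}.

By \eqref{eqn.letters}, the pair $(0*_w1,\ 1*_w0)$ is $(0,0)$, $(0,1)$, or $(1,0)$ according as $w_0$ is $\otimes$, $\tri$, or $\irt$. Moreover $\neg\nx^na\otimes_w\neg\nx^nb\cong\neg\nx^n(a*_{w_{\geq n}}b)$. Put $p\coloneqq c_{2n+1}=\neg\nx^n0$ and $q\coloneqq c_{2n+2}=\neg\nx^n1$. Then
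\begin{equation}\label{eqn.detect}
(p\otimes_wq,\ q\otimes_wp)\cong
\begin{cases}
(p,p)&\text{if }w_n=\otimes,\\
(p,q)&\text{if }w_n=\tri,\\
(q,p)&\text{if }w_n=\irt.
\end{cases}
\end{equation}
This proves the third claim.

The second also follows from \eqref{eqn.detect}, once we know that every equivalence $E\colon\T\to\T$ satisfies $Ec_n\cong c_n$. The connected trees are the noninitial objects that are not a sum of two noninitial objects, so $E\neg\cong\neg E'$ for another equivalence $E'$. Now use induction on $n$, starting from $E0\cong0$.
\end{proof}

\section{Classification of the closed structures}\label{sec.classify}

For the converse we reverse the construction. We show that every biclosed structure is the shift of a familial one, and that a familial structure whose unit is not $c_0$, $c_1$, or $c_2$ is obtained from another by one of the three operations $P_\lambda$.

\subsection{Constraints on endofunctors}

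The lemmas of this section limit how a functor can turn the directions of a tree into positions, or its positions into directions.

\begin{lemma}\label{lem.malcev}
Let $G\colon\T\to\T$ preserve pullbacks, and let $A$ be a small set. Then $G\ul A\to G1$ is surjective on directions at each position of $G\ul A$. In particular, if $G1$ is discrete then so is $G\ul A$.
\end{lemma}

\begin{proof}
Define $\mu\colon A^3\to A$ by $\mu(a,b,c)=c$ if $a=b$, and $\mu(a,b,c)=a$ otherwise. It satisfies the Mal'cev identities $\mu(a,a,c)=c$ and $\mu(a,c,c)=a$. The trees $G\ul{A^2}$ and $G\ul{A^3}$ are fiber powers of $G\ul A$ over $G1$. So for each tree $z$, the map $G\ul\mu$ induces a ternary operation $\mu$ on each fiber of $\T(z,G\ul A)\to\T(z,G1)$. This operation is natural in $z$ and satisfies the same identities.

Fix a position $x$ of $G\ul A$. Let $X$ be its set of directions, and let $X_0\subseteq X$ be the image of the map on directions. For a small set $Z$, maps $\neg\ul Z\to G\ul A$ that select $x$ correspond to functions $X\to Z$. Two such maps have the same composite to $G1$ if the functions agree on $X_0$.

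Let $Z_n$ consist of $n$ copies of $X$ glued along $X_0$, with inclusions $\iota_1,\ldots,\iota_n$. Form $\nu\coloneqq\mu(\iota_1,\iota_2,\iota_3)\colon\neg\ul{Z_3}\to G\ul A$. Let $\varphi,\psi\colon Z_3\to Z_2$ carry $(\iota_1,\iota_2,\iota_3)$ to $(\iota_1,\iota_1,\iota_2)$ and $(\iota_1,\iota_2,\iota_2)$ respectively. By naturality and the Mal'cev identities, $\nu$ selects $x$, and as a function $X\to Z_3$ it satisfies $\varphi\nu=\iota_2$ and $\psi\nu=\iota_1$. For $d\in X\setminus X_0$, the first equation forces $\nu(d)=\iota_3(d)$ and the second forces $\nu(d)=\iota_1(d)$, which is impossible. Hence $X=X_0$.
\end{proof}

\begin{lemma}\label{lem.functors}
Let $L$ and $G$ be endofunctors of $\T$.
\begin{enumerate}
\item If $L$ is a left adjoint, then $|Lp|\cong|L1|\times|p|$ for all $p$.
\item If $G$ preserves pullbacks, $G1$ is discrete, and $|G\bl|\colon\T\to\smset$ preserves sums, then $G$ preserves sums.
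\item If $G$ is a right adjoint that preserves connected trees, then $G\neg\cong\neg L$ for some left adjoint $L$. If in addition $Gz$ is unary for some connected tree $z$, then $z$ is unary and $G$ preserves unary trees.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem.malcev}, the right adjoint of $L$ sends $\ul2$ to a discrete tree $\ul D$. Hence $\smset(|Lp|,2)\cong\smset(|p|,D)$, naturally in $p$. Since $\smset(\bl,2)$ reflects isomorphisms, $|Lp|\to|L1|$ is bijective when $p$ is connected. The claim follows because $|L\bl|$ preserves sums.

(b) Let $p=\sum_{a\in A}p^a$. Then $p^a$ is the pullback of $p\to\ul A$ along $a\colon1\to\ul A$, so $Gp^a$ is the pullback of $Gp\to G\ul A$ along $Ga\colon G1\to G\ul A$. By Lemma~\ref{lem.malcev} the tree $G\ul A$ is discrete, and by hypothesis the maps $Ga$ partition its positions. By Lemma~\ref{lem.basic}(b), $Gp$ is the sum of the $Gp^a$.

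(c) Since $\neg$ is fully faithful, there is a functor $L$ with $G\neg\cong\neg L$. If $M$ is left adjoint to $G$, then
\[
\T(La,r)\cong\T(\neg r,G\neg a)\cong\T(M\neg r,\neg a)\cong\T\Big(a,\prod_k(M\neg r)_k\Big),
\]
so $L$ is a left adjoint. Suppose that $z=\neg a$ and that $Gz$ is unary. Then $|La|\cong|L1|\times|a|$ is a singleton, so $|a|$ and $|L1|$ are singletons. Thus $z$ is unary. By (a), $L$ preserves connected trees, which means that $G$ preserves unary trees.
\end{proof}

\begin{proposition}\label{prop.unshift}
Every biclosed monoidal structure on $\T$ is isomorphic to the shift of a familial one.
\end{proposition}

\begin{proof}
Let $\odot$ be biclosed with unit $u$. Applying Lemma~\ref{lem.functors}(a) in each variable gives $|p\odot q|\cong|1\odot1|\times|p|\times|q|$. Taking $p=u$ and $q=1$ shows that $|1\odot1|$ and $|u|$ are singletons. So the connected trees include $u$ and are closed under $\odot$, and Lemma~\ref{lem.recognize}(a) gives $\odot\cong\Sh(\cdot)$. Let $h$ be the value at $\neg r$ of the right adjoint of $\bl\odot\neg b$. Then
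\[
\T(r,a\cdot b)\cong\T(\neg a\odot\neg b,\neg r)\cong\T(\neg a,h)=\sum_{x\in|h|}\T(h_x,a),
\]
naturally in $a$. The other variable is symmetric.
\end{proof}

The last tool is a standard argument about well-pointed endofunctors, in the sense of Kelly \cite{kelly}.

\begin{lemma}\label{lem.wellpointed}
Let $(\cdot,u)$ be a monoidal structure on $\T$, and let $u\to z$ be epic. Put $R\coloneqq\bl\cdot z$, with the induced map $\eta\colon\id\to R$. Then $R\eta=\eta R$. Moreover, if $|\eta_p|\colon|p|\to|Rp|$ has a retraction natural in $p$, then it is bijective.
\end{lemma}

\begin{proof}
The two maps $z\cong u\cdot z\to z\cdot z$ and $z\cong z\cdot u\to z\cdot z$ agree after composing with $u\to z$, so they are equal. Tensoring with $p$ on the left and reassociating gives $R\eta_p=\eta_{Rp}$. If $\rho$ is a natural retraction, then
\[
|\eta_p|\circ\rho_p=\rho_{Rp}\circ|R\eta_p|=\rho_{Rp}\circ|\eta_{Rp}|=\id.\qedhere
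\]
\end{proof}

\subsection{Extracting the first letter}

This section contains the central step. The first letter of a familial structure is found by tensoring with the terminal tree on each side.

\begin{proposition}\label{prop.trichotomy}
Let $(\cdot,u)$ be a familial monoidal structure on $\T$ whose unit is not $c_0$, $c_1$, or $c_2$. Then $\cdot$ is isomorphic to $P_\lambda(\cdot')$ for some $\lambda\in\{\otimes,\tri,\irt\}$ and some familial structure $\cdot'$ on $\T$.
\end{proposition}

\begin{proof}
The endomorphism monoid of a monoidal unit is commutative. Those of $\ul A$ and $\neg\ul A$ are commutative only when $A$ has at most one element, and then these trees are among $c_0,c_1,c_2$. So $u$ is of neither form. By Lemma~\ref{lem.basic}(c), $u\to1$ is epic and we may fix a monomorphism $c_2\to u$.

\medskip
\emph{Step 1: tensoring with $1$.} Let $R\coloneqq\bl\cdot1$, with $\eta\colon\id\to R$ induced by $u\to1$. We claim that one of the following holds:
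\begin{itemize}
\item $R$ is \emph{trivial}: $Rp\cong1$ for all $p$;
\item $R$ is \emph{standard}: $Rp$ is discrete and $|\eta_p|$ is bijective for all $p$.
\end{itemize}

By Lemma~\ref{lem.wellpointed}, $R\eta=\eta R$. For the unique map $t\colon R1\to1$ we get
\[
\eta_1\circ t=Rt\circ\eta_{R1}=R(t\circ\eta_1)=\id,
\]
so $\eta_1$ is invertible. Hence the familial functor $R$ has a left adjoint $M$. The associator identifies $\eta_{Rp}$ with $p\cdot\eta_1$, so $R\eta=\eta R$ is invertible. The mate $\varepsilon\colon M\to\id$ of $\eta$ therefore has $M\varepsilon=\varepsilon M$ invertible. It follows that composition with $\varepsilon_p$ is a bijection
\begin{equation}\label{eqn.coreflection}
\T(Mp,Mp)\cong\T(Mp,p),
\end{equation}
with inverse $f\mapsto Mf\circ\varepsilon_{Mp}^{-1}$.

The map $Rc_2\to Ru\cong1$ is monic, and $Rc_2\neq0$ because it receives a map from $c_2$. So $Rc_2\cong1$ by Lemma~\ref{lem.basic}(d). Put $m\coloneqq Mc_2$. If $m=0$, then Lemma~\ref{lem.functors}(a) shows that $M$ is constantly $0$, so $R$ is trivial.

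Otherwise there is a map $c_2\to m$. The set $\T(m,c_2)\cong\T(c_2,Rc_2)$ is a singleton, and by \eqref{eqn.coreflection} so is $\T(m,m)$. Since $\T(c_2,c_2)$ is also a singleton, $m\cong c_2$. Thus $|\bl|$ and $|R\bl|\cong\T(m,\bl)$ are both represented by $c_2$, and $|\eta|$ is invertible by the Yoneda lemma. Every position of $Rp$ therefore has the form $\eta_p\circ i=Ri\circ\eta_{c_2}$ for some $i\colon c_2\to p$. It factors through $Rc_2\cong1$, so it has no directions. Hence $R$ is standard.

Applying this to the reversed structure shows that $1\cdot\bl$ is also trivial or standard.

\medskip
\emph{Step 2: the two sides are not both trivial.} For each $p$, the functor $|p\cdot\bl|\cong\T(c_2,p\cdot\bl)$ is familial. Write it as $\sum_x\T(n_x,\bl)$, and put $Kp\coloneqq\sum_x\neg n_x$. By the Yoneda lemma and \eqref{eqn.hom}, this defines a functor $K\colon\T\to\T$ with
\begin{equation}\label{eqn.K}
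\T(\neg q,Kp)\cong|p\cdot q|
\end{equation}
naturally in $p$ and $q$. In particular $|Kp|\cong|p\cdot1|$. The functor $K$ is familial, because $\T(r,K\bl)\cong\prod_k|\bl\cdot r_k|$.

Suppose that $1\cdot\bl$ and $\bl\cdot1$ are both trivial. The first assumption gives $K1\cong1$, so $K0$ is discrete by Lemma~\ref{lem.malcev}. The second says that $K0$ has one position. So $K0\cong1$, and $|0\cdot u|$ is a singleton by \eqref{eqn.K}. This contradicts $0\cdot u\cong0$.

Reversing a monoidal structure exchanges the roles of $P_{\tri}$ and $P_{\irt}$, so we may assume from now on that $\bl\cdot1$ is standard. Then $|u|\cong|u\cdot1|$ is a singleton, so $u=\neg u'$. By the opening paragraph, $u'$ is not discrete.

\medskip
\emph{Step 3: the positions of $p\cdot q$ depend on $q$ only through $|q|$.} We claim that for every $p$ and every $x\in|Kp|$, the tree $n\coloneqq(Kp)_x$ is a sum of copies of $c_2$. It then follows from \eqref{eqn.K} that
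\begin{equation}\label{eqn.positions}
|p\cdot q|\cong\sum_{x\in|Kp|}|q|^{|(Kp)_x|},\qquad\text{naturally in }q.
\end{equation}
Recall that $\T(n,q)$ is the fiber of $|p\cdot q|\to|p\cdot1|$ over $x$. We compute this fiber for $q=c_3$ and $q=c_2$.

By Lemma~\ref{lem.basic}(c) there is a monomorphism $c_2\to u'$, and hence an epimorphism $u\to c_3$. The composite $|p|\to|p\cdot c_3|\to|p\cdot1|$ is bijective, so the first map has a natural retraction. By Lemma~\ref{lem.wellpointed} the first map is bijective, and therefore so is the second. Thus $\T(n,c_3)\cong\prod_{k\in|n|}|n_k|$ is a singleton, and every $n_k$ is connected.

Next, $c_2\to u$ induces a natural injection $|\bl\cdot c_2|\to|\bl|$. Its domain is a familial functor that has at most one element at $1$ and is nonempty at $u$. So it is represented by a tree $s$, and the injection is induced by an epimorphism $c_2\to s$. The functor $|\bl|$ to small sets is a left adjoint, so epimorphisms are surjective on positions. Hence $s=\neg s'$, and $s'\to1$ is monic. Since $\T(u',s')\cong\T(s,u)$ is nonempty and $u'\neq0$, we have $s'\neq0$. So $s'=1$ and the injection is bijective. Consequently $|p\cdot c_2|\to|p\cdot u|\to|p\cdot1|$ is bijective, and $\T(n,c_2)\cong\prod_k\T(1,n_k)$ is nonempty.

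Each $n_k$ is thus connected and receives a map from $1$. By Lemma~\ref{lem.basic}(a), $n_k=1$. This proves the claim.

\medskip
\emph{Step 4: if $1\cdot\bl$ is standard, the letter is $\otimes$.} We first show that the natural map
\[
\gamma_{p,q}\colon|p\cdot q|\to|p\cdot1|\times|1\cdot q|\cong|p|\times|q|
\]
is bijective. Step 3 now applies to the reversed structure as well, so by \eqref{eqn.positions} both sides invert the map $p\to\ul{|p|}$. We may therefore assume that $p=\ul A$.

Since $|1\cdot q|\cong|q|$, we have $K1\cong\neg c_2$. At a position $x$, the map $K\ul A\to K1$ is given by a map $c_2\to(K\ul A)_x$. By Lemma~\ref{lem.malcev} the latter is surjective on positions, and by Step 3 its codomain is a sum of copies of $c_2$. So it is an isomorphism. This says that each fiber of $|\ul A\cdot q|\to|\ul A\cdot1|$ maps bijectively to $|1\cdot q|$. Hence $\gamma$ is bijective.

It follows that the connected trees are closed under $\cdot$. By Lemma~\ref{lem.functors}(b), it also follows that $\cdot$ preserves sums in each variable. So $\cdot$ is isomorphic to $\Sh(\odot)$ for some structure $\odot$, by Lemma~\ref{lem.recognize}(a).

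The familial functor $\bl\cdot\neg b$ sends $1$ to $1$, so it is a right adjoint, and it preserves connected trees. By Lemma~\ref{lem.functors}(c), $\bl\odot b$ is a left adjoint. The same holds for $b\odot\bl$, so $\odot$ is biclosed. Proposition~\ref{prop.unshift} gives $\odot\cong\Sh(\cdot')$ with $\cdot'$ familial. Therefore $\cdot$ is isomorphic to $\Sh(\Sh(\cdot'))\cong P_\otimes(\cdot')$.

\medskip
\emph{Step 5: if $1\cdot\bl$ is trivial, the letter is $\tri$.} We check the hypotheses of Lemma~\ref{lem.recognize}(b).

Each $\bl\cdot q$ sends $1$ to $1$, so it is a right adjoint and preserves products. We have $K1\cong1$ and $|K\bl|\cong|\bl|$, so $K$ preserves sums by Lemma~\ref{lem.functors}(b). Hence $|\bl\cdot q|\cong\T(\neg q,K\bl)$ preserves sums, and by the same lemma so does $\bl\cdot q$.

The functor $K$ is a right adjoint that preserves connected trees, and $Ku\cong\neg c_2$ is unary. By Lemma~\ref{lem.functors}(c), $u$ is unary and $K$ preserves unary trees. Let $p$ be unary. Then \eqref{eqn.positions} reads $|p\cdot q|\cong|q|$, naturally in $q$. Also $p\cdot1\cong1$, because $\bl\cdot1$ is standard. So $p\cdot\bl$ is a right adjoint, it preserves connected trees, and by Lemma~\ref{lem.functors}(b) it preserves sums. It sends $u$ to the unary tree $p$, so it preserves unary trees by Lemma~\ref{lem.functors}(c).

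Lemma~\ref{lem.recognize}(b) now shows that $\cdot$ is isomorphic to $P_{\tri}(\cdot')$, where $\nx(a\cdot'b)\cong\nx a\cdot\nx b$. To see that $\cdot'$ is familial, write $\T(\nx r,\bl\cdot\nx b)\cong\sum_x\T(m^x,\bl)$. Then
\[
\T(r,a\cdot'b)\cong\sum_x\T(m^x,\nx a)\cong\sum_x\ \prod_{k\in|m^x|}\ \sum_{f\in|m^x_k|}\T(m^x_{kf},a),
\]
which is familial in $a$. The same computation applies in the other variable.
\end{proof}

\subsection{The classification}

We can now iterate Proposition~\ref{prop.trichotomy} and determine exactly when the iteration can stop.

\begin{theorem}\label{thm.main}
Let $\UU$ be a universe as in Section~\ref{sec.prelim}.
\begin{enumerate}
\item The structures $\otimes_w$, for $w\in\{\otimes,\tri,\irt\}^\nn$, are pairwise inequivalent biclosed monoidal structures on $\polytree$ with unit $\ybar$. The word $\otimes\otimes\otimes\cdots$ gives the Dirichlet structure, and no other $\otimes_w$ admits a braiding.
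\item Every biclosed monoidal structure on $\polytree$ either is isomorphic to $\otimes_w$ for a unique word $w$, or has unit $c_n$ for some $n\geq1$.
\item If $\UU$ consists of the finite cardinalities, then every biclosed monoidal structure on $\polytree$ is isomorphic to a unique $\otimes_w$.
\item If $\UU$ contains an infinite cardinality, then every $c_n$ with $n\geq1$ is the unit of a symmetric monoidal closed structure on $\polytree$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is Theorem~\ref{thm.existence} together with Corollary~\ref{cor.dirichlet}.

(b) Let $\odot$ be biclosed. By Proposition~\ref{prop.unshift}, $\odot\cong\Sh(\cdot_0)$ for a familial structure $(\cdot_0,u_0)$. The unit of $\odot$ is $\neg u_0$, which is not $c_0$. Suppose it is not a finite chain; then neither is $u_0$.

Given a familial structure $(\cdot_k,u_k)$ whose unit is not a finite chain, Proposition~\ref{prop.trichotomy} provides a letter $w_k$ and a familial structure $(\cdot_{k+1},u_{k+1})$ such that $\cdot_k$ is isomorphic to $P_{w_k}(\cdot_{k+1})$. Since $u_k\cong\nx u_{k+1}$, the new unit is again not a finite chain. So the process continues forever and produces a word $w$. By Proposition~\ref{prop.solution}, $\cdot_0$ is isomorphic to $*_w$, and hence $\odot\cong\otimes_w$. The word is unique by (a).

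(c) By \eqref{eqn.hom},
\[
\T(c_{n+1},h)=\sum_{j\in|h|}\T(h_j,c_n)\qquad\text{and}\qquad\T(h,c_{n+1})=\prod_{j\in|h|}\T(c_n,h_j).
\]
When all trees are finitely branching, induction on $n$ shows that $\T(c_n,h)$ and $\T(h,c_n)$ are finite for every $h$. If $c_n$ were the unit of a closed structure with internal hom $[\bl,\bl]$, every hom-set $\T(p,q)\cong\T(c_n,[p,q])$ would be finite. But the tree $q$ defined by $q=\nx q+\nx q$ has $\T(\ybar,q)\cong2^\nn$. So the second alternative in (b) is impossible.

(d) Now $\nn$ is small, so the hom-sets of $\T$ are small. Call a structure $\cdot$ \emph{cofamilial} if all the presheaves $\T(\bl\cdot b,r)$ and $\T(b\cdot\bl,r)$ are small sums of representables. Every biclosed structure is cofamilial.

The shift $\odot$ of a cofamilial structure is familial. Indeed, if $\T(\bl\cdot q_j,r_k)\cong\sum_l\T(\bl,s^{jkl})$, then
\[
\T(r,p\odot q)\cong\prod_k\sum_j\sum_l\sum_i\T(p_i,s^{jkl})\cong\prod_k\sum_j\sum_l\T(\neg s^{jkl},p),
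\]
and similarly in the other variable. Together with Proposition~\ref{prop.shift_closed}, this shows that if a structure is both familial and cofamilial, then its shift is both familial and biclosed.

The sum $(+,0)$ is both familial and cofamilial, because
\[
\T(r,p+q)\cong\prod_k\big(\T(\neg r_k,p)+\T(\neg r_k,q)\big),\qquad\T(p+q,r)\cong\sum_{f\in\T(q,r)}\T(p,r),
\]
and the constant functor at a small set is a sum of copies of $\T(0,\bl)$. By induction, $\Sh^n(+)$ is biclosed for all $n\geq1$. It is symmetric, and its unit is $c_n$.
\end{proof}

\begin{corollary}
Up to isomorphism, the category of finitely branching polynomial trees has exactly $2^{\aleph_0}$ biclosed monoidal structures. Exactly one of them, the Dirichlet structure, admits a braiding.
\end{corollary}

\begin{proof}
Combine parts (a) and (c) of Theorem~\ref{thm.main} with the symmetry of the Dirichlet structure \cite[Proposition 3.13]{spivak2026}.
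\end{proof}

\begin{remark}[Finite chains as units]
By \eqref{eqn.product}, $\Sh(+)$ is the cartesian product. So $\polytree$ is cartesian closed iff $\UU$ contains an infinite cardinality. Given $\T\cong\Sigma\Pi\T$, the ``if'' direction is an instance of \cite[Theorem 3.11]{nv1}.

For such universes we have determined all possible units, and all structures with unit $\ybar$, but we have not classified the structures with unit $c_n$. The proof of Theorem~\ref{thm.main}(b) shows that each of them has the form $\Sh(P_{w_0}\cdots P_{w_{k-1}}(\cdot))$ for a finite word and a familial structure $\cdot$ with unit $c_0$, $c_1$, or $c_2$. Describing these last structures remains open.
\end{remark}

\end{document}
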